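# A random homotopy method for nonconvex semi-infinite programs with strongly concave lower level, and its smoothed complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the work needed to reach the region of quadratic convergence of Newton's method in nonconvex semi-infinite programming (SIP). We assume $C^3$ data with bounded derivatives, strongly concave lower level problems on a compact convex index set, a bounded feasible set, uniform linear independence on both levels, and a feasible starting point. The objective and the constraints receive uniform random linear and constant perturbations of size $\sigma$. Our method tracks approximate local minimizers along a random walk of problems that ends at the given one. With probability $1-\delta$ it returns a point from which Newton's method converges quadratically to a nondegenerate local minimizer of the perturbed problem. The number of exactly solved convex subproblems is at most quasi-polynomial in the dimensions, the bounds on the data, $1/\sigma$ and $1/\delta$. It is polynomial when the number of constraints and the index dimension are fixed. Neither convexity in the decision variable nor a normal cone condition is required.

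**Keywords** Semi-infinite programming · Homotopy method · Smoothed analysis · Nonconvex optimization · Newton's method

## 1 Introduction

Near a nondegenerate solution, a semi-infinite program reduces to a finite system of equations, the two-level Karush–Kuhn–Tucker (KKT) system. Newton's method then gives accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ steps [13]. The difficulty is to get near enough.

Probability-one homotopies [7,11] were designed for this task. Liu [17] proposed one for the two-level KKT system of a nonconvex SIP with a uniformly strictly concave lower level, under a normal cone condition on the feasible set. Results of this type do not bound the work. Nor do they show that the endpoint is a local minimizer, or that Newton's method converges quadratically near it.

Complexity theory suggests that no such guarantee holds for all instances. Computing a KKT point of a quadratic program on a box is CLS-complete [10]. Computing a stationary point of a function with Lipschitz gradient to high accuracy is PLS-complete [14]. Finding a local minimizer of a quadratic over a polytope is NP-hard [1]. The general upper bounds are polynomial in $1/\varepsilon$, not in $\log(1/\varepsilon)$ [6]. Guarantees of approaching a local minimizer rest on assumptions of quantitative nondegeneracy, such as the strict saddle property [12].

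It is therefore natural to perturb the instance at random, as in the smoothed analysis of Spielman and Teng [19]; see [21] for recent work on semidefinite programs. Linear and constant perturbations make a nonlinear program nondegenerate almost surely [20]. But a nonconvex problem may have exponentially many local minimizers, and under *every* small linear perturbation some of them may be exponentially ill-conditioned (Example 4.1). An algorithm has to find a good one without solving the global problem.

We show that a homotopy can do this. Let the SIP have $n$ variables, $p$ semi-infinite constraints, and an index set in $\Re^m$ defined by $l$ inequalities. We use quantitative versions of Liu's assumptions, with a constant $L$, $C^3$ data and no normal cone condition. Put

$$N=\Big\lceil \frac{n+m+p+l+L}{\sigma\delta}\Big\rceil,\qquad q=\min\{p,n\}+p\min\{l,m\}. \tag{1.1}$$

Count each convex subproblem as one operation. Theorem 3.1 states that, with probability $1-\delta$,

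$$N^{O(1+\log(q+1)/\log\log N)} \tag{1.2}$$

operations reach the region of quadratic convergence to a nondegenerate local minimizer. The perturbation is part of the input: the method solves that instance, and is not allowed to choose a more convenient one nearby.

For the problem class of [17] we have $p=1$, so (1.2) is polynomial for every fixed index dimension. For ordinary nonlinear programs only the objective has to be perturbed (Corollary 3.2). We know of no earlier bound of this kind even for minimizing a general smooth function on a ball.

The idea is to let the perturbation perform a stationary random walk, and to track the problem by descent with a memory of earlier points. If the tracked point is very sensitive to the perturbation, each step of the walk offers a large expected decrease of the objective. The objective is bounded, so this happens only at a small fraction of the times. Running the walk backwards from the input makes the input occur at a random time.

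Several ingredients have precedents. Random homotopies and their smoothed analysis are known for complex polynomial systems [4,5]. The stability of randomly perturbed *global* minimizers underlies [3,8,15], and [8] uses a random walk. Our union bound over time windows is related to the analysis of local max-cut [2,9]. The descent step is the standard one for exact penalty functions [6].

Section 2 gives the assumptions and the KKT system. Section 3 describes and analyzes the algorithm. Section 4 contains examples.

## 2 Problem formulation and optimality conditions

For $\theta=(a,b_1,\dots,b_p,c)$ consider

$$\min\ f(x)-a^Tx\quad\text{s.t.}\quad g_i(x,y)+b_i^Ty\le c_i\quad\forall y\in\mathcal Y,\quad i=1,\dots,p, \tag{2.1}$$

where $x\in\Re^n$, $p\ge1$ and $\mathcal Y=\{y\in\Re^m:h_\ell(y)\le0,\ \ell=1,\dots,l\}$. The perturbation $\theta$ lies in $\Theta=[-\sigma,\sigma]^D$, where $D=n+pm+p$ and $0<\sigma\le1$. The case $m=l=0$ is an ordinary nonlinear program. The constraints can be written as

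$$G_i(x,\theta):=\max_{y\in\mathcal Y}\{g_i(x,y)+b_i^Ty\}-c_i\le0. \tag{2.2}$$

Let $1\le R\le L$ and $L\ge2$ be known constants, and let $\Omega=\{x:|x|\le R+2\}$, with $|\cdot|$ the Euclidean norm. A point $x\in\Omega$ is *almost feasible* for $\theta$ if $G_i(x,\theta)\le1/L$ for all $i$. A constraint $G_i$ or $h_\ell$ is *almost active* if its value is at least $-1/L$. We assume the following throughout.

**(A1)** The functions $f,g_i,h_\ell$ are $C^3$, and the $h_\ell$ are convex. For $|x|,|y|\le R+2$, their values and their derivatives of order at most three have norm at most $L$, and $\nabla_y^2g_i\preceq-I/L$.

**(A2)** $\mathcal Y$ is a nonempty subset of $\{|y|\le R\}$. For $\theta\in\Theta$, every almost feasible point has $|x|\le R$. A point $x^{(0)}\in\Omega$ that is feasible for all $\theta\in\Theta$ is given.

**(A3)** For $\theta\in\Theta$ and almost feasible $x$, we have $|\sum_i t_i\nabla_xG_i(x,\theta)|\ge|t|/L$ for all $t$ supported on the almost active constraints.

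**(A4)** For $y\in\mathcal Y$, we have $|\sum_\ell t_\ell\nabla h_\ell(y)|\ge|t|/L$ for all $t$ supported on the almost active constraints.

By compactness, a $C^3$ problem with strongly concave lower level that satisfies (A1)–(A4) of [17] satisfies these assumptions for some $R,L$ and all small $\sigma$.

Fix $\delta\in(0,1/2]$ and define $N,q$ by (1.1). **The letter $P$ denotes a power of $N$ with an absolute exponent, which may change from one occurrence to the next.**

**Lemma 2.1** (a) *Problem* (2.2) *has a unique maximizer $y_i(x,\theta)$ and a unique multiplier $v_i(x,\theta)$. The function $G_i$ is $C^1$, with $\nabla_xG_i=\nabla_xg_i(x,y_i)$. The maps $y_i,v_i,G_i,\nabla G_i$ are bounded by $P$ and $P$-Lipschitz on $\Omega\times\Theta$.*

(b) *Put $\nu_i=v_i+h(y_i)$. Where no component of $\nu_i$ vanishes, $G_i(\cdot,\theta)$ is $C^3$, with derivatives bounded by $P$.*

*Proof* (a) Let $y,y'$ be maximizers for $(x,\theta),(x',\theta')$. Adding their variational inequalities gives $|y-y'|\le L(L|x-x'|+|b_i-b_i'|)$. The claims on $G_i$ follow from Danskin's theorem.

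By (A4), the multiplier in $\nabla h(y)v=\nabla_yg_i(x,y)+b_i$ exists, is unique and is bounded by $P$. If $|y-y'|\le L^{-2}$, both multipliers are supported on constraints that are almost active at $y$. Subtracting the two equations and using (A4) gives the Lipschitz bound. If $|y-y'|>L^{-2}$, that bound follows from boundedness.

(b) The active set is locally constant. The Jacobian of the corresponding KKT equations is $\begin{pmatrix}W&A\\A^T&0\end{pmatrix}$, where $I/L\preceq W\preceq PI$ and $A$ has singular values in $[1/L,P]$. Its inverse has norm at most $P$. Implicit differentiation bounds the first two derivatives of $y_i$, and hence those of $\nabla_xg_i(x,y_i)$. □

Following Kojima [16], we store a multiplier and its constraint value in one variable. Write $t^+=\max\{t,0\}$ and $t^-=\min\{t,0\}$. For $z=(x,y_1,\dots,y_p,\lambda,\nu_1,\dots,\nu_p)\in\Re^{D+pl}$ define

$$\begin{aligned}
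\Psi_a(z)&=\nabla f(x)+\sum_i\lambda_i^+\nabla_xg_i(x,y_i),\\
\Psi_{b_i}(z)&=-\nabla_yg_i(x,y_i)+\sum_\ell\nu_{i\ell}^+\nabla h_\ell(y_i),\\
\Psi_{c_i}(z)&=g_i(x,y_i)+\Psi_{b_i}(z)^Ty_i-\lambda_i^-,\\
\Phi_{i\ell}(z)&=h_\ell(y_i)-\nu_{i\ell}^-.
\end{aligned}$$

The two-level KKT system of (2.1), with multipliers $u=\lambda^+$ and $v_i=\nu_i^+$, is the square system

$$F(z):=(\Psi(z),\Phi(z))=(\theta,0). \tag{2.3}$$

We call the $\lambda_i$ and $\nu_{i\ell}$ the *switching coordinates*. For a pattern $\tau$ of their signs, let $F_\tau$ be obtained by replacing each pair $(t^+,t^-)$ with $(t,0)$ or $(0,t)$ accordingly. Its Jacobian is bounded by $P$ and $P$-Lipschitz for $|x|,|y_i|\le R+2$ and $|\lambda|,|\nu_i|\le P$.

Given $x$ and $u\ge0$, put, wherever the derivatives exist,

$$H=\nabla^2f+\sum_iu_i\nabla_x^2G_i,\qquad \mathcal T=\{e:\nabla_xG_i^Te=0\text{ whenever }u_i>0\}. \tag{2.4}$$

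**Definition 2.1** A solution of (2.3) with $x\in\Omega$ is a *nondegenerate local minimizer* if no switching coordinate vanishes and $H$ is positive definite on $\mathcal T$.

By the second-order sufficient conditions, such an $x$ is a strict local minimizer of (2.1).

We measure progress by the penalty function

$$\varphi_\theta(x)=f(x)-a^Tx+\rho\max\{0,G_1(x,\theta),\dots,G_p(x,\theta)\}.$$

Here $\rho\le P$ is fixed so that $\rho>\sqrt p\,L(L+\sqrt n+1)$ and $\rho\ge2L\sup_{\Omega\times\Theta}|f(x)-a^Tx|$. Call $x\in\Omega$ *admissible* if $\varphi_\theta(x)\le\varphi_\theta(x^{(0)})$. Admissible points are almost feasible, so they satisfy $|x|\le R$ and $|\varphi_\theta(x)|\le P$.

For $|x|\le R+1$ let $S_\theta(x)=x+d$, where $d$ solves the convex quadratic program

$$\min_{d,\,s\ge0}\ (\nabla f(x)-a)^Td+\rho s+M|d|^2\quad\text{s.t.}\quad G_i(x,\theta)+\nabla_xG_i(x,\theta)^Td\le s\quad\forall i. \tag{2.5}$$

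**Lemma 2.2** *There is $M\le P$ such that $|d|\le1$ and*

$$\varphi_\theta(S_\theta(x))+|d|^2\le\varphi_\theta(x')+2M|x'-x|^2\qquad\forall x'\in\Omega. \tag{2.6}$$

*Proof* Let $\bar\varphi(d)$ be obtained from $\varphi_\theta(x+d)$ by linearizing $f$ and the $G_i$ at $x$. By Lemma 2.1 we can choose $2\le M\le P$ such that $\bar\varphi$ is $M$-Lipschitz and $|\varphi_\theta(x+d')-\bar\varphi(d')|\le M|d'|^2/2$ whenever $x+d'\in\Omega$. The vector $d$ minimizes $\bar\varphi+M|\cdot|^2$, so $|d|\le1$. Comparing it with $x'-x$ gives (2.6). □

## 3 Homotopy algorithm and its smoothed complexity

We work in exact real arithmetic. An *operation* is one of the following: evaluating the data and their first two derivatives; solving (2.2), (2.5), a linear system or a symmetric eigenvalue problem; an arithmetic step; or drawing a random number. Ties are broken by a fixed measurable rule.

Let $Q=N^\kappa$, where $\kappa\ge2$ is a sufficiently large absolute integer. The finitely many exponents hidden in $P$ do not depend on $\kappa$, so $Q$ dominates every $P$ below. Set

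$$J=\Big\lceil\frac{\log(q+1)}{\log(\frac12\log_2Q)}\Big\rceil,\quad \Delta_j=Q^{-6(j+1)}\ (0\le j\le J),\quad \eta=\Delta_J,\quad T=\eta^{-2}. \tag{3.1}$$

Let $\operatorname{fold}:\Re^D\to\Theta$ reflect each coordinate repeatedly at $\pm\sigma$. One step of the *walk* sends $\theta$ to $\operatorname{fold}(\theta+\eta\xi)$, where $\xi$ is an independent standard Gaussian vector.

**Lemma 3.1** *The walk is reversible for the uniform distribution on $\Theta$. Let $(\theta_t)$ be the stationary walk, let $s<t$ and $\Delta=\eta\sqrt{t-s}$. We may write $\theta_t=\operatorname{fold}(\theta_s+\Delta\xi)$, with $\xi$ standard Gaussian and independent of $\theta_0,\dots,\theta_s$. Moreover*

$$\mathbb E|\theta_t-\theta_s|^2\le D\Delta^2,\quad \mathbb E|\theta_t-\theta_s-\Delta\xi|\le \frac{D\Delta^2}{\sigma},\quad \Pr(\theta_t\ne\theta_s+\Delta\xi)\le\frac{D\Delta}{\sigma}. \tag{3.2}$$

*Proof* The walk is reflected Brownian motion observed at multiples of $\eta^2$. Its transition density is symmetric by the method of images, which also gives the representation. The map $\operatorname{fold}$ is 1-Lipschitz. Given $\xi$, coordinate $i$ is reflected with probability at most $\Delta|\xi_i|/(2\sigma)$, and the reflection changes it by at most $2\Delta|\xi_i|$. Summing over $i$ gives (3.2). □

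**Corrector** (input: $\theta$ and an admissible $x$).

1. Compute $S_\theta(x)$ and multipliers $u_i$ for the $p$ constraints of (2.5).
2. If no $\nu_{i\ell}(x,\theta)$ vanishes and $\mathcal T\ne\{0\}$, take a unit vector $e\in\mathcal T$ minimizing $e^THe$, and compute $S_\theta(x+\eta e)$.
3. If one of these points lowers $\varphi_\theta$ by at least $\eta^4$, replace $x$ by it and go to 1.
4. Return $z=(x,y_i(x,\theta),\lambda,\nu_i(x,\theta))$, where $\lambda_i=u_i$ if $u_i>0$, and $\lambda_i=\min\{G_i(x,\theta),0\}$ otherwise.

The corrector keeps $x$ admissible and stops after at most $P\eta^{-4}$ rounds.

**Algorithm 3.1** (input: $\theta\in\Theta$).

*Step 0* Draw $K$ uniformly from $\{T+1,\dots,2T\}$. Put $\theta_K=\theta$, and generate $\theta_{K-1},\dots,\theta_0$ by successive steps of the walk.

*Step 1* For $t=0,\dots,K$, do the following. Among $x^{(0)}$ and the predictor points $S_{\theta_t}(x_s)$, $0\le s<t$, choose one with the least value of $\varphi_{\theta_t}$. Apply the corrector for $\theta_t$ to it, obtaining $z_t=(x_t,\dots)$.

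*Step 2* Accept $z_K$ if all its switching coordinates have modulus at least $Q\eta$ and $\|F'(z_K)^{-1}\|\le2Q^3$.

From now on $\theta$ is uniform on $\Theta$. By reversibility, we may regard $(\theta_t)_{t\ge0}$ as a stationary walk independent of $K$. For the analysis we continue Step 1 beyond time $K$. Each $z_t$ is a function of $\theta_0,\dots,\theta_t$ alone. Put $V_t=\varphi_{\theta_t}(x_t)$, so that $|V_t|\le P$.

**Lemma 3.2** *For all $t$ and all $s<t$:*

(a) $|z_t|\le P$ *and* $|F(z_t)-(\theta_t,0)|\le P\eta^2$.

(b) $|z_t-z_s|\le P(|x_t-x_s|+|\theta_t-\theta_s|+\eta^2)$.

(c) *There is $\pi_s\in\Re^D$, determined by $(x_s,\theta_s)$, with $|\pi_s|\le P$ and $a$-component $-x_s$, such that*

$$V_t\le V_s+\pi_s^T(\theta_t-\theta_s)+P|\theta_t-\theta_s|^2. \tag{3.3}$$

*Proof* (a) When the corrector stops, (2.6) with $x'=x$ gives $|d|<\eta^2$. Let $\bar s$ be the optimal slack variable in (2.5). The optimality conditions give

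$$\nabla f-a+\sum_iu_i\nabla_xG_i=-2Md. \tag{3.4}$$

They also give $G_i+\nabla_xG_i^Td=\bar s$ if $u_i>0$, and $\sum u_i=\rho$ if $\bar s>0$.

Thus $u_i>0$ implies $G_i\ge-L\eta^2$, so $u$ is supported on almost active constraints. By (A3) and (3.4), $\sum u_i\le\sqrt p\,L(L+\sqrt n+1)<\rho$. Hence $\bar s=0$, and $|G_i-\lambda_i^-|\le L\eta^2$ for every $i$. The equations $\Psi_{b_i}=b_i$ and $\Phi=0$ hold exactly.

(b) Lemma 2.1 and the last estimate cover $y_i$, $\nu_i$ and $\lambda^-$. If the bracket is at most $1/P$, the multipliers $u$ at both times are supported on constraints that are almost active at $(x_s,\theta_s)$. Subtract the two equations (3.4) and use (A3). Otherwise the claim follows from $|z_s|,|z_t|\le P$.

(c) Put $\vartheta=\theta_t-\theta_s$. Let $\bar d$ be the least-norm solution of

$$\nabla_xG_i^T\bar d=-\nabla_\theta G_i^T\vartheta$$

over the constraints almost active at $(x_s,\theta_s)$, with gradients evaluated there. It is linear in $\vartheta$ and does not depend on the $a$-component $\vartheta_a$. By (A3), $|\bar d|\le P|\vartheta|$. Define $\pi_s$ by

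$$\pi_s^T\vartheta=(\nabla f(x_s)-a_s)^T\bar d-x_s^T\vartheta_a.$$

Suppose $|\vartheta|\le1/P$, and pass from $(x_s,\theta_s)$ to $(x_s+\bar d,\theta_t)$. The almost active constraints change by at most $P|\vartheta|^2$, and the others stay negative. Therefore

$$\varphi_{\theta_t}(x_s+\bar d)\le V_s+\pi_s^T\vartheta+P|\vartheta|^2.$$

Since $V_t\le\varphi_{\theta_t}(S_{\theta_t}(x_s))$, inequality (2.6) gives (3.3). If $|\vartheta|>1/P$, then (3.3) follows from boundedness. □

The next lemma is the heart of the proof. Although the tracked point may jump between distant local minimizers, on average it moves only polynomially farther than the parameter does.

**Lemma 3.3** *Let $1\le w\le T$ be an integer and $\Delta=\eta\sqrt w$. Then $\mathbb E|z_K-z_{K-w}|\le P\Delta$.*

*Proof* Put $\Gamma(s,t)=V_s+\pi_s^T(\theta_t-\theta_s)-V_t$ and $(t_1,t_2,t_3)=(K-w,K,K+w)$. Let $s<t$ be any two of these three times.

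Averaging over $K$ makes $V_s-V_t$ telescope, so

$$|\mathbb E(V_s-V_t)|\le Pw/T=P\Delta^2.$$

Given $K$, the Gaussian vector in Lemma 3.1 is independent of $\pi_s$. Hence (3.2) gives $|\mathbb E\,\pi_s^T(\theta_t-\theta_s)|\le P\Delta^2$, and so $\mathbb E\,\Gamma(s,t)\le P\Delta^2$. By (3.3), the negative part of $\Gamma(s,t)$ also has mean at most $P\Delta^2$. Consequently

$$\mathbb E|\Gamma(s,t)|\le P\Delta^2. \tag{3.5}$$

Now use the identity

$$\Gamma(t_1,t_3)-\Gamma(t_1,t_2)-\Gamma(t_2,t_3)=(\pi_{t_1}-\pi_{t_2})^T(\theta_{t_3}-\theta_{t_2}).$$

The vector $\pi_{t_1}-\pi_{t_2}$ is known at time $t_2$ and has norm at most $P$. By Lemma 3.1, the expected modulus of the right-hand side is at least

$$\tfrac12\Delta\,\mathbb E|\pi_{t_1}-\pi_{t_2}|-P\Delta^2.$$

With (3.5) this gives $\mathbb E|\pi_{t_1}-\pi_{t_2}|\le P\Delta$. Taking $a$-components, $\mathbb E|x_K-x_{K-w}|\le P\Delta$. Lemma 3.2(b) completes the proof. □

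We next turn this stability into nondegeneracy. A union bound over all active sets would be too expensive. Instead we use shorter and shorter windows, in which fewer and fewer signs are undecided.

**Lemma 3.4** *Algorithm 3.1 accepts with probability at least $1-\delta$.*

*Proof* Put $r_j=Q\Delta_j$, $w_j=(\Delta_j/\eta)^2$ and $\bar z_j=z_{K-w_j}$. By Lemma 3.3 and Markov's inequality,

$$|z_K-\bar z_j|\le r_j\qquad(0\le j\le J) \tag{3.6}$$

except with probability $(J+1)P/Q$.

Let $Z_j$ be the set of switching coordinates of $\bar z_j$ of modulus at most $2r_j$, and let $k_j=|Z_j|$. These coordinates belong to almost active constraints, so (A3) and (A4) give $k_0\le q$. Under (3.6), $z_K$ has the signs of $\bar z_j$ outside $Z_j$. Also, every coordinate in $Z_{j+1}$ has modulus at most $3r_{j+1}$ in $z_K$, and hence belongs to $Z_j$.

*(1) A right inverse.* Let $\tau$ agree with the signs of $\bar z_j$ outside $Z_j$. Let $(\bar\Psi,\bar\Phi)$ be the affine approximation of $F_\tau$ at $\bar z_j$.

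The linear part of $\bar\Phi$ has a right inverse of norm at most $P$ that does not move the coordinates in $Z_j$. Indeed, by (A4) the almost active rows can be solved by moving the $y_i$. Every other row has $\nu_{i\ell}<-1/L$, and can then be solved by moving that coordinate.

*(2) Reduction of $k_j$.* Let $j<J$. Condition on $K$ and on the walk up to time $K-w_j$. Suppose $k_j\ge1$, and put $k'=\lceil2k_j/\log_2Q\rceil$. For each $\tau$ as in (1) and each $Z\subseteq Z_j$ with $|Z|=k'$, define

$$\Lambda_{\tau,Z}=\bar\Psi\big(\{z:\bar\Phi(z)=0,\ z_Z=0\}\big)\subseteq\Re^D.$$

By (1), this is an affine subspace of dimension at most $D-k'$. There are at most $4^{k_j}\le Q^{k'}$ such subspaces, and they are fixed by the conditioning.

Suppose that (3.6) holds and $k_{j+1}\ge k'$. Take for $\tau$ a sign pattern of $z_K$, and take $Z\subseteq Z_{j+1}$. By Taylor's theorem and Lemma 3.2(a), $(\bar\Psi,\bar\Phi)(z_K)$ is within $P(r_j^2+\eta^2)$ of $(\theta_K,0)$. Set the coordinates of $z_K$ in $Z$ to zero, and then restore $\bar\Phi=0$ by (1). This shows that

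$$\operatorname{dist}(\theta_K,\Lambda_{\tau,Z})\le P(r_{j+1}+r_j^2+\eta^2)\le Q^{-2}\Delta_j.$$

A Gaussian vector with covariance $\Delta_j^2I$ comes this close to a fixed subspace of codimension at least $k'$ with probability at most $Q^{-2k'}$. The union over the subspaces has probability at most $Q^{-k'}\le1/Q$. After removing the conditioning, reflection adds at most $D\Delta_j/\sigma\le1/Q$.

Thus, apart from the failure of (3.6) and events of total probability $2J/Q$, we have $k_{j+1}\le2k_j/\log_2Q$ for every $j<J$. The choice of $J$ then forces $k_J=0$.

*(3) The Jacobian.* Note that $w_J=1$. Condition on $K$ and on the walk up to time $K-1$. Suppose that $k_J=0$ and that $F'(\bar z_J)$ has a singular value below $Q^{-3}$.

Let $(\omega,\omega')\in\Re^D\times\Re^{pl}$ be a corresponding unit left singular vector. By (1), $|\omega'|\le P(Q^{-3}+|\omega|)$, so $|\omega|\ge1/P$. Under (3.6), Taylor's theorem gives

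$$|\omega^T(\theta_K-\theta_{K-1})|\le Q^{-3}r_J+Pr_J^2+P\eta^2\le2Q^{-2}\eta.$$

By Lemma 3.1, the probability that all this occurs is at most $PQ^{-2}+D\eta/\sigma\le1/Q$.

Outside the excluded events, the switching coordinates of $z_K$ have modulus greater than $r_J=Q\eta$. The least singular value of $F'(z_K)$ is at least $Q^{-3}-Pr_J\ge Q^{-3}/2$. So the algorithm accepts. Since $J\le q+1\le P$, the excluded events have total probability at most $P/Q\le\delta$. □

For the last lemma we recall the following classical result.

**Newton–Kantorovich theorem** [18] Suppose that $\|F'(z)^{-1}\|\le\beta$, that the first Newton step from $z$ has length at most $\alpha$, and that $F'$ is $B$-Lipschitz near the closed ball of radius $2\alpha$ about $z$. If $\gamma=\alpha\beta B\le1/2$, the iterates stay in that ball and converge to a solution. The error after $k$ steps is at most $2\alpha(2\gamma)^{2^k-1}$.

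**Lemma 3.5** *If $z_K$ is accepted, Newton's method for* (2.3) *started at $z_K$ converges quadratically to a nondegenerate local minimizer $z^*$, with error at most $2^{-2^k}$ after $k$ steps. At $z^*$ we have $e^THe\ge Q^{-3}|e|^2/4$ for all $e\in\mathcal T$.*

*Proof* No switching coordinate changes sign within distance $2\eta$ of $z_K$. Apply the theorem with $\beta=2Q^3$, $\alpha=PQ^3\eta^2$ and $B=P$. Since $\eta\le Q^{-6}$, we have $\gamma\le1/4$ and $2\alpha\le\eta$. This gives the convergence, the error bound, $|z^*-z_K|\le\eta$ and $\|F'(z^*)^{-1}\|\le4Q^3$.

It remains to consider $H$, and we may assume $\mathcal T\ne\{0\}$. Write $x=x_K$, and let $u,e$ be as in the last round of the corrector. By Lemma 2.1 and the margin $Q\eta$, two facts hold within distance $2\eta$ of $x$. Every $G_i$ has third derivatives bounded by $P$, and the constraints with $u_i=0$ stay negative.

By (A3), choose $d'$ with $|d'|\le P\eta^2$ and

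$$\nabla_xG_i^Td'=-\tfrac12\eta^2e^T\nabla_x^2G_i\,e\qquad\text{whenever }u_i>0.$$

From $x$ to $x'=x+\eta e+d'$, these constraints change by at most $P\eta^3$. Taylor's theorem and (3.4) give

$$\varphi_\theta(x')\le\varphi_\theta(x)+\tfrac12\eta^2e^THe+P\eta^3.$$

By (2.6), the same bound holds for $\varphi_\theta(S_\theta(x+\eta e))$. The corrector stopped, so $e^THe\ge-P\eta$. The matrix $H$ and the orthogonal projector onto $\mathcal T$ change by at most $P\eta$ between $z_K$ and $z^*$. Hence every eigenvalue $\mu$ of $H$ on $\mathcal T$ at $z^*$ satisfies $\mu\ge-P\eta$.

Let $e^*$ be a unit eigenvector for $\mu$. Differentiate the solution of (2.3) with respect to $a$ in the direction $e^*$. The derivative $\dot x$ satisfies

$$|\dot x|\le4Q^3,\qquad \dot x\in\mathcal T,\qquad H\dot x-e^*\perp\mathcal T.$$

Thus $1=\mu\,e^{*T}\dot x$, and $|\mu|\ge Q^{-3}/4$. Since $P\eta<Q^{-3}/4$, we conclude that $\mu\ge Q^{-3}/4$. □

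**Theorem 3.1** *Suppose that* (A1)–(A4) *hold, that $\theta$ is uniform on $\Theta$, and that $\delta\in(0,1/2]$. Let $N,q$ be given by* (1.1). *For an absolute constant $C$, Algorithm 3.1 uses at most*

$$N^{C(1+\log(q+1)/\log\log N)}$$

*operations. It accepts with probability at least $1-\delta$, taken over $\theta$ and its own random choices.*

*Whenever it accepts, Newton's method for the two-level KKT system converges from its output to a nondegenerate local minimizer of* (2.1)*, with error at most $2^{-2^k}$ after $k$ steps.*

*The bound is polynomial in $N$ if $q$ is at most a fixed power of $\log N$, in particular for fixed $p$ and $m$. It is always at most $N^{O(\log N/\log\log N)}$.*

*Proof* There are at most $2T+1$ times $t$. Each needs at most $2T$ predictor points and $P\eta^{-4}$ corrector rounds, and each of these costs at most $P$ operations. The total is at most $P\eta^{-6}\le Q^{36J+37}$. Moreover $J\le1+\log(q+1)/\log\log N$ and $q\le N^2$. The other claims are Lemmas 3.4 and 3.5. □

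Acceptance is checked by the algorithm itself. Running it on the same input with $\delta=\frac12,\frac14,\dots$ therefore gives a method that stops with probability one and is always correct.

**Corollary 3.2** *Consider the nonlinear program $\min\{f(x)-a^Tx:g_i(x)\le0,\ i=1,\dots,p\}$, with $a$ uniform on $[-\sigma,\sigma]^n$ and unperturbed constraints. If* (A1)–(A3) *hold with $m=l=0$ and $c=0$, the conclusions of Theorem 3.1 hold with $q=\min\{p,n\}$.*

*Proof* Take $\theta=a$, $D=n$, $z=(x,\lambda)$, $\Psi=\Psi_a$ and $\Phi_i(z)=g_i(x)-\lambda_i^-$. In part (1) of the proof of Lemma 3.4, solve the almost active rows by moving $x$, using (A3), and the other rows by moving $\lambda_i$. The subspaces $\Lambda_{\tau,Z}$ again have dimension at most $D-k'$. The estimates already allow a residual $P\eta^2$ in $\Phi$, so the rest is unchanged. □

## 4 Examples and remarks

**Example 4.1** The perturbation alone does not make all local minimizers well-conditioned. Let $\chi$ be smooth with $\chi(t)=\operatorname{sign}t$ for $|t|\ge1/2$. On the ball $|x|^2\le4n$ consider

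$$f(x)=x_1^4+x_1\sum_{i=2}^n2^{1-i}\chi(x_i)+\sum_{i=2}^n(x_i^2-1)^2.$$

The assumptions hold with $L$ polynomial in $n$. Fix any $a\in[-1,1]^n$. Each function $(t^2-1)^2-a_it$ has a nondegenerate local minimizer in $(1/2,2)$ and another in $(-2,-1/2)$. Choose among them so that $\sum_{i\ge2}2^{1-i}\chi(x_i)$ is within $2^{1-n}$ of $a_1$.

Minimizing over $x_1$ gives a local minimizer of $f-a^Tx$ with $4|x_1|^3\le2^{1-n}$. Its Hessian has the eigenvalue $12x_1^2\le12\cdot2^{-2(n+1)/3}$. For uniform $a$, Corollary 3.2 nevertheless finds, with probability $1-\delta$ and polynomial work, a local minimizer whose curvature is at least inverse polynomial.

**Example 4.2** The spherical shell $(|x|^2-1)(|x|^2-4)\le0$ violates the normal cone condition of [17], because every normal ray leaving its inner boundary meets the shell again. Here $q=1$. Corollary 3.2 gives a polynomial bound for every $C^3$ objective with polynomially bounded values and derivatives, after a random linear perturbation.

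**Example 4.3** A quadratic program on $[0,1]^n$ with coefficients in $[-1,1]$ satisfies the assumptions with $L$ polynomial in $n$. In the worst case, computing a KKT point is CLS-complete [10]. After a uniform perturbation of the linear term, Corollary 3.2 gives a strict local minimizer to accuracy $\varepsilon$, with probability $1-\delta$, in $N^{O(\log N/\log\log N)}+O(\log\log(1/\varepsilon))$ operations.

The exponents in our bounds are large, and we make no claim about practical speed. The theorem concerns the perturbed problem and says nothing about a prescribed value of $\theta$. We do not know whether a polynomial bound holds for all $q$, or whether strong concavity of the lower level can be removed.
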